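# A Short Proof of the Finite-Sample Bound for Σ-Gradient Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the accuracy of Σ-Gradient Inverse Reinforcement Learning (Σ-GIRL), a method that estimates an expert's reward weights from a fixed batch of demonstrations. The main guarantee of Ramponi et al. (2020a) bounds its expected error by $\sqrt{16dq\|\Sigma\|_2/(s^2n)}$. We prove this bound, with the same constant, from two variance computations and one orthogonal projection. The proof invokes no matrix perturbation theorem and never examines the low-rank Jacobian fitted by the algorithm. As a result, the rank assumption on that matrix can be dropped.

## 1 Introduction

Inverse Reinforcement Learning (IRL, Ng and Russell, 2000) seeks a reward function that explains the observed behavior of an expert. When the reward is linear in known features and the policy is differentiable, the expert's first-order optimality condition is a linear equation in the reward weights. Gradient Inverse Reinforcement Learning (GIRL, Pirotta and Restelli, 2016) solves an empirical version of this equation approximately. Σ-GIRL (Ramponi et al., 2020a) also accounts for the covariance of the estimated coefficients: it fits a rank-deficient matrix to the estimated Jacobian and returns a null vector of the fit.

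This description suggests an analysis in three stages: control the fitted matrix, deduce that its null space makes a small angle with the true one, and convert the angle into a distance between weights. We show that it suffices to look at a single vector, the component of the recovered weights orthogonal to the expert's weights. The true Jacobian stretches this vector by at least a fixed factor, while the estimated Jacobian nearly annihilates it. The vector must therefore be short.

After fixing the setting (Section 2), we recall the estimator and state the error bound, which is Theorem 4.2 of Ramponi et al. (2020a) under slightly weaker hypotheses (Section 3). We then compare the argument with earlier work (Section 4) and conclude (Section 5). Appendix A contains complete proofs, including one of the closed form of the objective, so no result of the original paper is assumed.

## 2 Preliminaries

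**Notation** We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^TAx$. The operator $\mathrm{vec}$ stacks the columns of a matrix, $\otimes$ is the Kronecker product, and $s_j(A)$ is the $j$-th largest singular value of $A$.

**Rewards and Policy Gradients** Rewards have the form $R_\omega=\omega^T\phi$, where $\phi$ is a vector of $q\ge2$ features and $\omega$ lies in the simplex

$$\Delta=\{\omega\in\mathbb R_+^q:\|\omega\|_1=1\}.$$

(For $q=1$ there is nothing to estimate.) Points of $\Delta$ have Euclidean norm at most $1$ and nonnegative inner products, so any two are at distance at most $\sqrt2$.

A policy with parameter $\theta\in\mathbb R^d$ has expected return $\omega^T\psi(\theta)$, where $\psi(\theta)$ is its vector of discounted feature expectations. Let $G=\nabla_\theta\psi(\theta)\in\mathbb R^{d\times q}$ be the Jacobian at the expert's parameter. As in Ramponi et al. (2020a), this parameter is a stationary point of the return for the expert's weights $\omega^E\in\Delta$:

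$$G\omega^E=0. \tag{1}$$

**Estimated Jacobian** From $n$ trajectories, the learner computes a random matrix $\widehat G$ satisfying

$$\mathbb E[\widehat G]=G,\qquad \mathrm{Cov}[\mathrm{vec}(\widehat G)]=\tfrac1n\Sigma. \tag{2}$$

The matrix $\Sigma$ is positive definite, as the definition (3) of Σ-GIRL requires. Nothing else is assumed about the distribution of $\widehat G$.

## 3 The Σ-GIRL Estimator

Σ-GIRL outputs a weight vector that solves

$$\min_{\omega\in\Delta}\ \min_{\substack{M\in\mathbb R^{d\times q}\\ M\omega=0}}\ \big\|\mathrm{vec}(\widehat G-M)\big\|^2_{\Sigma^{-1}}. \tag{3}$$

To eliminate $M$, set $K_\omega=\omega\otimes I_d$ and $C_\omega=K_\omega^T\Sigma K_\omega$. We have $K_\omega^T\mathrm{vec}(A)=A\omega$ for every $A\in\mathbb R^{d\times q}$, and $K_\omega^TK_\omega=\|\omega\|_2^2I_d$. Hence, for each fixed $\omega\in\Delta$,

$$\mathrm{Cov}[\widehat G\omega]=\tfrac1nC_\omega,\qquad 0\prec C_\omega\preceq\|\Sigma\|_2\|\omega\|_2^2\,I_d. \tag{4}$$

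The inner problem has the following known solution (Manton et al., 2003; Ramponi et al., 2020a, Theorem 4.1).

**Theorem 3.1.** *For every $\omega\in\Delta$, the inner minimum in (3) equals*

$$\ell(\omega)=\|\widehat G\omega\|^2_{C_\omega^{-1}}. \tag{5}$$

*It is attained only at the matrix $M(\omega)$ given by $\mathrm{vec}(M(\omega))=\mathrm{vec}(\widehat G)-\Sigma K_\omega C_\omega^{-1}\widehat G\omega$.*

Thus Σ-GIRL minimizes the continuous function $\ell$ over the compact set $\Delta$.

### 3.1 Theoretical Analysis

We can now state the main result.

**Theorem 3.2.** *Assume (1) and (2), and let $G$ have rank $q-1$, with $s=s_{q-1}(G)>0$. Let $\widehat\omega$ be the output of Σ-GIRL run with $\Sigma$ or, more generally, any random vector in $\Delta$ with $\ell(\widehat\omega)\le\ell(\omega^E)$. Then*

$$\mathbb E\big[\|\widehat\omega-\omega^E\|_2\big]\le\sqrt{\frac{16\,dq\,\|\Sigma\|_2}{s^2n}}.$$

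This contains Theorem 4.2 of Ramponi et al. (2020a), which also assumes that $M(\widehat\omega)$ has rank $q-1$. The bound holds for every $n$, and $\omega^E$ may lie on the boundary of $\Delta$. If the estimator is defined directly through (5), the proof applies unchanged to a singular $\Sigma$, provided that $C_\omega$ is invertible on $\Delta$.

The simplex normalization requires some care. The points

$$(1,0,\dots,0)\qquad\text{and}\qquad\Big(\tfrac12,\tfrac1{2(q-1)},\dots,\tfrac1{2(q-1)}\Big)$$

are at distance at least $1/2$, although the tangent of the angle between them is only $1/\sqrt{q-1}$. Passing from angles to distances can thus cost a factor of order $\sqrt q$, and an angle bound of order $\sqrt{dq/n}$ does not by itself imply the theorem. In our proof this factor multiplies only the residual at $\omega^E$, which is of order $\sqrt{d/n}$.

## 4 Related Works

The closest work is Ramponi et al. (2020a), to whom the estimator and the bound are due. Their result extends Theorem 13.2 of Pirotta (2016), which assumes that the estimated Jacobian itself has rank $q-1$. We know of no proof of their bound other than the one in their supplement. That supplement was not available to us while writing, so the following outline is from recollection, supported by the paper's bibliography.

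The original argument bounds the expected distance between $M(\widehat\omega)$ and $G$, establishes a perturbation lemma for null spaces using principal angles (Knyazev et al., 2010; Taslaman, 2014), and passes from angles to weights following Pirotta (2016). We retain the idea of comparing the minimizer with the truth and evaluating the resulting quadratic form in expectation. One projection and a triangle inequality replace the analysis of the fitted matrix, the perturbation lemma, and the external results on angles.

The individual tools are classical. Bounding an orthogonal component by a residual divided by a singular value is the elementary one-vector idea behind the $\sin\Theta$ theorems (Davis and Kahan, 1970; Wedin, 1972). Using a trivial bound on the error to remove a small-noise condition is also a familiar device in that literature. The function $n\ell$ is a known-covariance version of the statistic of Anderson and Rubin (1949) and of the continuously updated criterion of Hansen et al. (1996), recently studied by Moreira et al. (2026). The identity $\mathbb E[n\ell(\omega^E)]=d$ used below is the usual count of its degrees of freedom.

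Other finite-sample analyses of IRL with linear rewards, such as Ramponi et al. (2020b) and Schlaginhaufen and Kamgarpour (2026), concern different estimators.

## 5 Discussion and Conclusions

We gave an elementary, self-contained proof of the Σ-GIRL error bound with its original constant. The only property of the optimizer that it uses is $\ell(\widehat\omega)\le\ell(\omega^E)$. Since $\ell$ need not be convex, it is useful that global optimality is not required. Like the original theorem, the result assumes an unbiased Jacobian estimate with known covariance. The effects of estimating the covariance and the expert's policy are left to future work.

## A Proofs

### A.1 Proof of Theorem 3.1

This is the standard minimum-norm computation. With $x=\mathrm{vec}(\widehat G-M)$, the constraint $M\omega=0$ reads $K_\omega^Tx=\widehat G\omega$. The vector $x_*=\Sigma K_\omega C_\omega^{-1}\widehat G\omega$ satisfies it, and $\|x_*\|_{\Sigma^{-1}}^2=\ell(\omega)$. For any feasible $x$,

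$$x_*^T\Sigma^{-1}(x-x_*)=(\widehat G\omega)^TC_\omega^{-1}K_\omega^T(x-x_*)=0.$$

Therefore $\|x\|^2_{\Sigma^{-1}}=\ell(\omega)+\|x-x_*\|^2_{\Sigma^{-1}}$. ∎

### A.2 Proof of Theorem 3.2

Set $\varepsilon=\|\widehat G-G\|_F$ and $\rho=\sqrt{\|\Sigma\|_2\,\ell(\omega^E)}$.

**Two variances.** Each of the $dq$ entries of $\widehat G-G$ is centered, with variance at most $\|\Sigma\|_2/n$. By (1), (2) and (4), the vector $\widehat G\omega^E$ is centered with covariance $C_{\omega^E}/n$, so $\mathbb E[\ell(\omega^E)]=\mathrm{tr}(C_{\omega^E}^{-1}C_{\omega^E})/n=d/n$. By Jensen's inequality,

$$\mathbb E[\varepsilon]\le\sqrt{dq\|\Sigma\|_2/n},\qquad \mathbb E[\rho]\le\sqrt{d\|\Sigma\|_2/n}. \tag{6}$$

**One projection.** By (4) and (5), $\|\widehat G\omega\|_2^2\le\|\Sigma\|_2\|\omega\|_2^2\,\ell(\omega)$ for all $\omega\in\Delta$. Hence $\|\widehat G\omega\|_2\le\rho\|\omega\|_2$ for both $\omega=\omega^E$ and $\omega=\widehat\omega$.

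Write $\widehat\omega=c\,\omega^E+v$ with $v\perp\omega^E$, so that $\|c\,\omega^E\|_2\le\|\widehat\omega\|_2\le1$. Since $\omega^E$ spans the kernel of $G$, we have $\|Gv\|_2\ge s\|v\|_2$. Thus

$$(s-\varepsilon)\|v\|_2\le\|\widehat Gv\|_2\le\|\widehat G\widehat\omega\|_2+\|c\,\widehat G\omega^E\|_2\le2\rho. \tag{7}$$

Summing the coordinates of $\widehat\omega=c\,\omega^E+v$ gives $1-c=\sum_iv_i$, so $(1-c)^2\le q\|v\|_2^2$. The error $\delta=\|\widehat\omega-\omega^E\|_2$ therefore satisfies

$$\delta^2=(1-c)^2\|\omega^E\|_2^2+\|v\|_2^2\le(q+1)\|v\|_2^2. \tag{8}$$

**Conclusion.** We have $(s-\varepsilon)\delta\le2\sqrt{q+1}\,\rho$. This follows from (7) and (8) when $\varepsilon\le s$, and is trivial otherwise. Since $\delta\le\sqrt2$ and $4(q+1)\le6q$, we obtain

$$s\,\delta\le\sqrt{6q}\,\rho+\sqrt2\,\varepsilon.$$

Taking expectations and using (6),

$$\mathbb E[\delta]\le\big(\sqrt6+\sqrt2\big)\sqrt{\frac{dq\|\Sigma\|_2}{s^2n}}\le\sqrt{\frac{16\,dq\|\Sigma\|_2}{s^2n}},$$

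because $(\sqrt6+\sqrt2)^2\le2(6+2)=16$. ∎
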